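# Counting Hamming Neighbors Is SETH-Hard on Every Samplable Noisy Source of Long Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indexes for binary codes are often analyzed on random codes, in the hope that randomness, or a more realistic assumption, excludes worst-case behavior. We show that for counting neighbors, long codes with a little noise are already hard. Let $n$ database codes and a query be drawn independently from any polynomial-time samplable distribution on $q$ bits, and let each bit then be flipped independently with a fixed probability $0<\sigma\le 1/2$. Suppose that $q=\omega(\log n)$ and $q=n^{o(1)}$, and assume the randomized Strong Exponential Time Hypothesis (SETH). Then no index built in polynomial time counts neighbors at all radii, with success probability $9/10$, in time $n^{1-\varepsilon}$. The result extends to approximate counts and to single radii. On uniform codes, at a radius $r\le q/2$ with $\mu$ expected neighbors, additive error $E$ cannot be achieved in time $\mu/(E^2n^{\varepsilon})$. The proof is an unconditional reduction that turns an approximate counting index for any one noisy source into an exact nearest neighbor index for all databases of shorter codes. We obtain no new lower bound for listing neighbors, or for finding a single nearest neighbor, on random codes.

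## 1 Introduction

Large collections of images and documents are routinely stored as binary codes and compared in Hamming distance. Given a query, one may ask which codes lie within a radius $r$, how many do, or how large the radius must be to capture $k$ of them. The multi-index hashing algorithm of Norouzi, Punjani and Fleet [1] answers all three questions by enumerating neighbors from substring hash tables. Its query time is provably sublinear on uniform codes at small radii. Its authors observe sublinear behavior on non-uniform data as well, and they ask for more realistic assumptions under which such behavior can be proved.

Worst-case lower bounds say little about this program. They use databases that encode Boolean formulas, and almost any statistical assumption excludes those databases. Even a lower bound for one distribution leaves open that a more clustered distribution is easy.

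This paper shows that for the second and third questions, on long codes, no choice of distribution helps once the bits carry independent noise. Under SETH, every samplable noisy source is hard. This holds even if the index is designed for the source, the queries come from the same source, and a constant fraction of the answers are wrong. The uniform distribution is one such source, and a single cluster with noise rate $10^{-6}$ is another.

### 1.1 Background: Problem, Results and Related Work

A *source* is a distribution $\mathcal D$ on $\{0,1\}^q$ for each database size $n$. It is *$\sigma$-noisy* if a sample is obtained by drawing a *clean code* from an arbitrary distribution and flipping each bit independently with probability $\sigma$. Here $\sigma\in(0,1/2]$ is a rational constant. Every mixture of product distributions with bit probabilities in $[\sigma,1-\sigma]$ has this form.

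Write $d$ for Hamming distance. A database $H$ is a list of $n$ independent samples from $\mathcal D$, and $\operatorname{cnt}(H,g,r)$ is the number of its codes within distance $r$ of $g$. The expected sizes of the *shell* and the *ball* are

$$\nu(g,r)=n\Pr_{h\sim\mathcal D}[d(h,g)=r],\qquad \mu(g,r)=\sum_{i\le r}\nu(g,i).$$

A *counting index* preprocesses $H$ into $S$ words. Given $(g,r)$, it returns an integer in $[0,n]$ within time $T\ge1$, without modifying the stored words. Both phases may be randomized. For an integer $E\ge1$, the index is *$E$-accurate at $(g,r)$* if its answer is within $E$ of $\operatorname{cnt}(H,g,r)$ with probability at least $4/5$ over $H$ and its coins. We ask very little of an index.

**Definition.** An index *resolves shells of size $\nu$ with error $E$* if, with probability at least $1/4$ over $g\sim\mathcal D$, there is some $r<q$ such that $\nu(g,r)\ge\nu$ and the index is $E$-accurate at $(g,r)$.

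We work on a word RAM with $O(\log n)$-bit words, and logarithms are to base 2. Parameters such as $q$, $\nu$ and $E$ are functions of $n$, computable in time $O(n)$. SETH [3] is used in its randomized form: for every $\delta>0$ there is a $w$ such that $w$-SAT on $v$ variables has no bounded-error algorithm with run-time $O(2^{(1-\delta)v})$.

**Theorem 1.** *Assume SETH. For all constants $\sigma$, $\varepsilon>0$ and $K\ge1$ there is a constant $C$ with the following property. Let $\mathcal D$ be any $\sigma$-noisy source with $C\log n\le q\le n^{1/C}$ whose clean codes can be sampled in time $n^K$. No index built in time $n^K$ can, for all large $n$, resolve shells of size $\nu$ with error $E$ in query time*

$$T\le \frac{\nu}{E^2\,n^{\varepsilon}}.$$

**Corollary.** *Under the same hypotheses, with a larger $C$, no index built in time $n^K$ does any of the following for all large $n$, with success probability $9/10$ over the database, a query from $\mathcal D$, and its coins.*

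1. *Estimate the counts at all radii to within $E$, in time $n^{1-\varepsilon}/E^2$ per radius.*
2. *For uniform $\mathcal D$ and one prescribed radius $r\le q/2$ with $\mu$ expected neighbors, estimate the count to within $E$ in time $\mu/(E^2n^{\varepsilon})$.*
3. *For a prescribed $k_0\le n$, return the distance to the $k$-th nearest neighbor correctly for all $k\le k_0$, in time $k_0/n^{\varepsilon}$ for each $k$.*

On uniform codes, the constant answer $\mu$ has error $O(\sqrt\mu)$. By part 2, improving this error by a polynomial factor takes polynomial query time.

Behind these bounds is a reduction that needs no complexity assumption.

**Theorem 2.** *For all constants $\sigma$, $c>0$ and $\gamma\in(0,1]$ there is a constant $C$ such that the following holds for large $n$. Suppose that for some $\sigma$-noisy source with $C\log n\le q\le n^{1/C}$, an index with storage $S$ and query time $T$ resolves shells of size $\nu$ with error $E$. Let $W\ge1$ and $N\le\nu/(Wn^\gamma)$. Then every database of $N$ codes of length at most $c\log n$ has a randomized structure with*

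$$\text{storage }\ n^\gamma(WE^2S+N)\qquad\text{and query time }\ n^\gamma\,(WE^2T+N/W)$$

*that returns an exact nearest neighbor of any fixed query with probability at least $1-1/n$.*

Hamming search goes back to Minsky and Papert [2]. Its worst-case hardness under SETH follows from the reduction of Williams [5]; see Alman and Williams [6] for exact search and Rubinstein [7] for approximate search. Gajulapalli et al. [8] prove worst-case storage bounds under a non-uniform hypothesis. For uniform codes there are cell-probe bounds, which are at most linear in $q$ (e.g., [9]), and polynomial bounds for hashing-like structures [10]. Alman, Andoni and Zhang [11] give a faster closest pair algorithm for uniform codes and suggest that the average case may be easier than the worst case.

Fine-grained reductions from the worst case to the average case are known for polynomial evaluation [12], clique counting [13], factored problems [14] and parity problems [15]. These are the closest earlier results. They treat particular distributions and rely on exact or modular answers. Theorem 1 covers all samplable noisy sources at once and tolerates polynomially large additive error. We know of no published polynomial lower bound from a worst-case hypothesis for Hamming range counting on uniform codes.

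Several of our tools are borrowed. Alternating sums over correlated random instances are standard in [12]–[15], and encodings of substrings by subsets of an alphabet appear in [14], [16]. Proposition 2 is the random embedding argument used in hardness amplification [17], [18]. Proposition 3 adapts reconstruction from noisy subset sums [19], in the Fourier form of Dwork and Yekhanin [20].

Section 2 gives the reduction. Section 3 derives the run-time and storage bounds, and Section 4 treats the $k$-th nearest neighbor.

## 2 Multi-Index Cancellation

We reduce from a problem on substrings. An *item* is a string $a\in\Sigma^m$, and a *box* is a set $B=B_1\times\cdots\times B_m$ with each $B_i\subseteq\Sigma$. The *box search* problem is to store $N$ arbitrary items so that, given a box, one can find a stored item in it if there is one.

The idea is to build the counting index on many databases. Each has exactly the distribution $\mathcal D^n$, so the items are visible only in the correlations between databases. In a suitable alternating sum of the counts, every item outside the box cancels.

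We use two properties of noise. First, a sample from $\mathcal D$ can be generated by drawing a clean code, declaring each position *free* independently with probability $2\sigma$, and overwriting the free positions with fair bits. Any bijection on the values of the free bits, chosen as a function of the free set, therefore preserves the distribution. We record the free set whenever we sample a code.

Second, let $D$ be the distance between a sample and a fixed string, measured on a fixed set of $q'\le q$ positions. Then

$$\frac{\sigma}{q}\ \le\ \frac{\Pr[D=i+1]}{\Pr[D=i]}\ \le\ \frac q\sigma\qquad(0\le i<q').\tag{1}$$

Indeed, two strings that differ in one bit have probabilities within a factor $1/\sigma$. Each string in either shell is adjacent to at least one and at most $q$ strings in the other.

### 2.1 Exchanges on Pairs of Bits

Assume that $\sigma q\ge16m|\Sigma|$. A *frame* is a sample $g_0\sim\mathcal D$ with its free set. It is *valid* if it has at least $2m|\Sigma|$ free positions. The number of free positions is binomial with mean at least $32m|\Sigma|$, so by Chebyshev's inequality a frame is valid with probability at least $7/8$.

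In a valid frame, arrange the first $2m|\Sigma|$ free positions into disjoint ordered pairs $P(i,\alpha)$, for $1\le i\le m$ and $\alpha\in\Sigma$. Encode a box $B$ as the query $g(B)$ obtained from $g_0$ by flipping the second position of $P(i,\alpha)$ whenever $\alpha\in B_i$. For an invalid frame put $g(B)=g_0$. Only free bits are flipped, so

$$g(B)\sim\mathcal D\quad\text{for every fixed box }B.\tag{2}$$

To *exchange* a pair in a code $h$ means to swap the two bits of $h\oplus g_0$ on that pair. Suppose that a sample $h$ is assigned an item $a$, which we say it *carries*. Let $U$ be the union of the pairs $P(1,a_1),\ldots,P(m,a_m)$. For $t\in\{0,1\}^m$ define $h^t$ as follows. If every position of $U$ is free in $h$, exchange the pairs $P(i,a_i)$ with $t_i=1$. Otherwise leave $h$ unchanged. This operation does not depend on the box.

For a query $g$ and radius $r$, put

$$\Delta(h)=\sum_{t\in\{0,1\}^m}(-1)^{|t|}\,\mathbf 1[d(h^t,g)\le r],$$

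where $|t|$ is the number of ones in $t$.

**Proposition 1.** *Fix a valid frame, a box $B$, the query $g=g(B)$ and a radius $r<q$. Let $h\sim\mathcal D$ carry the item $a$.*

1. *Each $h^t$ has distribution $\mathcal D$, and the distribution of $\Delta(h)$ is symmetric about zero.*
2. *If $a\notin B$, then $\Delta(h)=0$ always.*
3. *If $a\in B$, then $\Pr[\Delta(h)\ne0]\ge\sigma^{2m+1}\nu(g,r)/(2qn)$.*

*Proof.* The map $h\mapsto h^t$ is a bijection on the values of the free bits, so it preserves the distribution. Exchanges on disjoint pairs are commuting involutions. Replacing $h$ by $h^{(1,0,\ldots,0)}$ therefore negates $\Delta$. This proves part 1.

If $a_i\notin B_i$, then $g$ agrees with $g_0$ on $P(i,a_i)$. The exchange on this pair merely permutes the bits of $h\oplus g$. Thus the distance does not depend on $t_i$, and the terms cancel in pairs. This proves part 2.

For part 3, let $D$ be the distance between $h$ and $g$ outside $U$. Consider the event that all positions of $U$ are free in $h$ and agree with $g$. It has probability $\sigma^{2m}$ and is independent of $D$. On this event $h\oplus g_0$ equals $01$ on each of the $m$ pairs, so each exchange creates two disagreements with $g$. Hence $d(h^t,g)=D+2|t|$.

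If also $r-2m<D\le r$, then $b=\lfloor(r-D)/2\rfloor$ lies in $[0,m-1]$, and

$$\Delta(h)=\sum_{i=0}^{b}(-1)^i\binom mi=(-1)^b\binom{m-1}{b}\ne0.$$

Let $p=\Pr[r-2m<D\le r]$. Since $r-2m<q-2m$, inequality (1) gives $\Pr[D=r-2m]\le qp/\sigma$. Therefore

$$\nu(g,r)/n\ \le\ p+\Pr[D=r-2m]\ \le\ 2qp/\sigma.$$

Together with $\Pr[\Delta(h)\neq0]\ge\sigma^{2m}p$, this proves part 3. ∎

### 2.2 From Approximate to Exact Counts

Cancellation requires exact counts. We obtain them in three steps. Throughout this subsection, fix a pair $(g,r)$ at which the index is $E$-accurate, and abbreviate $\operatorname{cnt}(G,g,r)$ to $\operatorname{cnt}(G)$. The structures are built without knowledge of $(g,r)$, and every copy of the index uses fresh coins.

The first step makes failures rare.

**Proposition 2.** *Let $M\ge2$ and $n'\le n/M$. Let $G$ and $G'$ each have distribution $\mathcal D^{n'}$, with arbitrary dependence between them. Using $O(\log M)$ copies of the index, one can estimate $\operatorname{cnt}(G)-\operatorname{cnt}(G')$ to within $2E$, with failure probability at most $801/M$.*

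*Proof.* Mark $M$ disjoint slots of length $n'$ in a database of size $n$. Choose a slot uniformly, and fill the rest of the database with fresh samples. Build the index once with $G$ in the chosen slot and once with $G'$ there, and subtract the two answers. Repeat independently $O(\log M)$ times and take the median.

Let $f(H)\in[0,1]$ be the probability that the index errs by more than $E$ on $H$, so that $\mathbb Ef\le1/5$. Let $f_i(G)$ be the expectation of $f$ given that slot $i$ contains $G$. The slots are independent, so centered functions of different slots are orthogonal. Bessel's inequality gives

$$\sum_{i=1}^M\operatorname{Var}f_i\le\operatorname{Var}f\le1/4.$$

The failure probability for $G$ in a random slot is $\bar f(G)=M^{-1}\sum_if_i(G)$. It has mean at most $1/5$ and, by convexity, variance at most $1/(4M)$. By Chebyshev's inequality, $\Pr[\bar f(G)>9/40]\le400/M$, and likewise for $G'$.

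If neither event occurs, each repetition is within $2E$ with probability at least $11/20$. The median then fails with probability at most $1/M$. ∎

The second step recovers a vector from noisy signed sums. Its total error does not grow with the dimension.

**Proposition 3.** *Let $J\le n$ be a power of two, and let $x\in\mathbb Z^J$ satisfy $\|x\|_2\le n$. Suppose that an oracle, on a uniform $z\in\{0,1\}^J$, returns $\sum_j(-1)^{z_j}x_j$ to within $2E$ with probability at least $24/25$. Suppose also that its answers are integers in $[-n,n]$ and that separate calls use independent coins. From $O(J\log^2n)$ calls at random points chosen in advance, one can compute in time $O(J\log^3n)$ a vector $\hat x$ such that $\|\hat x-x\|_2\le60E$ with probability at least $1-1/n$.*

*Proof.* Start with $\hat x=0$ and $V=n$. Suppose that $\|\hat x-x\|_2\le V$ and $V>60E$. We show how to reduce the error to $0.9V$.

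Identify the coordinates with $\mathbb F_2^{\log J}$. Choose $z^0\in\{0,1\}^J$ uniformly, and call the oracle at the $J$ points

$$z(u)_j=z^0_j\oplus\langle u,j\rangle,\qquad u\in\mathbb F_2^{\log J}.$$

Each of these points is uniform. The matrix $A_{uj}=(-1)^{z(u)_j}$ satisfies $A^{\mathsf T}A=J\cdot\mathrm{Id}$. Both $A$ and its transpose can be applied in time $O(J\log J)$ by the Walsh–Hadamard transform.

Subtract $A\hat x$ from the vector of answers, and clip each entry to $[-V,V]$. Call the result $\rho$, and put $R=A(x-\hat x)$. The candidate $\hat x+A^{\mathsf T}\rho/J$ has error

$$\xi=\|\rho-R\|_2/\sqrt J\ \le\ 2V.$$

Clipping does not increase distances, and it moves $R_u$ by at most $R_u^2/(4V)$. Hence

$$|\rho_u-R_u|\ \le\ 2E+2V\cdot\mathbf 1[\text{call }u\text{ fails}]+\frac{R_u^2}{4V}.$$

Each $R_u$ is a sum with independent fair signs, so $\mathbb ER_u^4\le3V^4$. Minkowski's inequality now yields

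$$\mathbb E\xi\ \le\ (\mathbb E\xi^2)^{1/2}\ \le\ 2E+\frac{2V}{5}+\frac{\sqrt3\,V}{4}\ <\ 0.87V.$$

Average $O(\log n)$ independent candidates. By the triangle inequality and Hoeffding's bound, the average has error at most $0.88V$ with probability at least $1-n^{-2}$. Rounding its entries to multiples of $1/J$ adds at most $1/2$ to the error, which is then at most $0.9V$.

Replace $V$ by $\lceil0.9V\rceil$ and repeat with fresh calls. After $O(\log n)$ rounds we have $V\le60E$. All numbers involved have $O(\log n)$ bits. ∎

If $J$ is much larger than $E^2$, most entries of $\hat x$ round to the correct integer. This gives the third step.

**Proposition 4.** *Let $M\ge2$ and $E$ be powers of two, let $J=ME^2$, and suppose that $\ell=\lfloor n/(MJ)\rfloor\ge1$. Let $G_1,G'_1,\ldots,G_J,G'_J$ be independent lists with distribution $\mathcal D^\ell$. A structure with $O(J\log^3n)$ copies of the index returns, in time $O(JT\log^3n)$, values for all the differences $x_j=\operatorname{cnt}(G_j)-\operatorname{cnt}(G'_j)$. For each fixed $j$, the value is exactly right with probability at least $1-2^{16}/M$.*

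*Proof.* First apply a uniform cyclic shift to the $J$ pairs of lists, to be undone at the end. For $z\in\{0,1\}^J$, form $H^z$ by concatenating $G_j$ where $z_j=0$ and $G'_j$ where $z_j=1$. With $\bar z$ the complement of $z$,

$$\operatorname{cnt}(H^z)-\operatorname{cnt}(H^{\bar z})=\sum_j(-1)^{z_j}x_j.$$

Both lists have distribution $\mathcal D^{J\ell}$, and $\|x\|_2\le J\ell\le n/M$. For every call of Proposition 3, build a separate structure from Proposition 2 on the corresponding two lists.

By Markov's inequality, except with probability $25\cdot801/M$ over the input lists, this oracle fails on a uniform $z$ with probability at most $1/25$. In that case Proposition 3 gives $\|\hat x-x\|_2\le60E$, except with probability $1/n\le1/M$. At most $14400E^2$ entries of such an $\hat x$ are rounded incorrectly. The expected fraction of wrong entries is therefore at most

$$\frac{20025+1+14400}{M}<\frac{2^{16}}M.$$

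The pairs of lists are independent and identically distributed, so the shift is independent of the shifted input, and hence of the set of wrong positions. The same bound thus holds for the probability that any fixed pair receives a wrong value. ∎

### 2.3 Multi-Index Cancellation for Box Search

Let $W$ and $E$ be powers of two, and set

$$M=2^{m+20}W,\qquad J=ME^2,\qquad \ell=\lfloor n/(MJ)\rfloor.$$

If $N<J$, we simply scan the items. Otherwise we divide them into $J$ nonempty groups of size at most $\lceil N/J\rceil$. We then build $\lceil32\ln n\rceil$ independent *trials* by Algorithm 1 and search them by Algorithm 2.

> **Algorithm 1: Building one trial.**
> 1. Sample a frame. Discard the trial if the frame is invalid.
> 2. Sample independent lists $G_j,G'_j\sim\mathcal D^\ell$ for $1\le j\le J$.
> 3. Assign the items of group $j$ cyclically to the codes of $G_j$.
> 4. For each $t\in\{0,1\}^m$, let $G_j^t=(h^t:h\in G_j)$, and build the structure of Proposition 4 on the pairs $(G_j^t,G'_j)$.

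> **Algorithm 2: Search with a box $B$.**
> For every trial and every radius $r<q$:
> 1. Query its $2^m$ structures with $(g(B),r)$, obtaining values $x_{j,t}$.
> 2. Flag group $j$ if $\hat X_j=\sum_t(-1)^{|t|}x_{j,t}$ is nonzero.
> 3. Scan the first $J/W$ flagged groups, or all of them if there are fewer. If an item lies in $B$, return it.
>
> If no item is found, report that there is none.

**Proposition 5.** *Suppose that an index for a $\sigma$-noisy source resolves shells of size $\nu$ with error $E$. Suppose also that $1\le m\le\log n$, that $16m|\Sigma|/\sigma\le q\le n$, and that*

$$N\le\frac{\sigma^{2m+1}\nu}{16\,qM}.\tag{3}$$

*For any $N$ items and any fixed box containing one of them, the structure finds an item in the box with probability at least $1-1/n$. It never returns an item outside the box. It consists of at most*

$$I=O(4^mWE^2\log^4n)$$

*copies of the index and $O(I+mN+q\log n)$ further words, and its query time is*

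$$O\big(q\,4^m\log^4n\cdot(WE^2T+N/W)\big).\tag{4}$$

*Proof.* The case $N<J$ is immediate, so let $N\ge J$. Since $\nu\le n$, condition (3) gives $n\ge2MN$, and hence $\ell\ge1$. The resource bounds follow from Proposition 4, because each execution of step 3 of Algorithm 2 scans at most $2N/W$ items. Every returned item has been checked.

Suppose that an item $a$ in group $j^*$ lies in $B$, and consider one trial. By (2), with probability at least $1/4-1/8=1/8$, the frame is valid and $g=g(B)$ has a radius $r<q$ at which the index is $E$-accurate and $\nu(g,r)\ge\nu$. Fix such a frame and radius.

The counts of the reference lists $G'_j$ cancel in the alternating sum. The correct value of $\hat X_j$ is therefore

$$X_j=\sum_{h\in G_j}\Delta(h).$$

By Proposition 1, $X_j=0$ for every group with no item in $B$.

The item $a$ is carried by at least $\lfloor n/(2MN)\rfloor\ge n/(4MN)$ independent codes. By Proposition 1 and (3), the expected number of these with $\Delta(h)\ne0$ is at least

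$$\frac{n}{4MN}\cdot\frac{\sigma^{2m+1}\nu}{2qn}\ \ge\ 2.$$

So some term of $X_{j^*}$ is nonzero with probability at least $1-e^{-2}$. The terms are independent and symmetric. Given their absolute values, not all zero, their sum vanishes with probability at most $1/2$. Hence $\Pr[X_{j^*}\ne0]\ge(1-e^{-2})/2$.

For each fixed $t$, all codes in the lists $G_j^t$ and $G'_j$ are independent samples from $\mathcal D$. Proposition 4 and a union bound over $t$ give, for each $j$,

$$\Pr[\hat X_j\ne X_j]\le\frac{2^{m+16}}{M}=\frac1{16W}.$$

In particular, $\hat X_{j^*}$ is wrong with probability at most $1/16$. By Markov's inequality, the probability that $J/W$ or more groups have wrong values is also at most $1/16$.

Suppose that $X_{j^*}\ne0$ and that neither failure occurs. If at most $J/W$ groups are flagged, then $j^*$ is scanned. Otherwise one of the $J/W$ scanned groups has a correct nonzero value, and so contains an item in $B$. The trial therefore succeeds with probability at least

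$$\frac18\Big(\frac{1-e^{-2}}2-\frac18\Big)>\frac1{32}.$$

All the trials fail with probability at most $1/n$. ∎

## 3 Complexity Analysis

The overhead in Proposition 5 is exponential in $m$, whereas the alphabet affects only the required code length. Few substrings over a large alphabet thus make the overhead small.

### 3.1 Choosing the Substring Length

We first prove Theorem 2. Pad the strings of length at most $c\log n$ and cut them into $m=\lceil(c\log n)/s\rceil$ substrings of $s$ bits, so that $\Sigma=\{0,1\}^s$. Choose the constant $s$ large enough that

$$\frac cs\,\log\frac{4(s+1)}{\sigma^2}\le\frac\gamma4,$$

and let $C=\max\{2^{s+4}/\sigma,\ 4/\gamma\}$. For large $n$ we then have

$$m\le\log n,\qquad \sigma q\ge16m|\Sigma|,\qquad q\le n^{\gamma/4},\qquad \big(4(s+1)/\sigma^2\big)^m=O(n^{\gamma/4}).$$

Round $W$ and $E$ up to powers of two. The right side of (3) is $\Omega(\nu/(Wn^{\gamma/2}))$, so Proposition 5 applies whenever $N\le\nu/(Wn^\gamma)$. The structure has $I\le n^\gamma WE^2$ copies of the index and meets the storage bound of Theorem 2. By (4), even $(s+1)^m$ box queries take total time at most

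$$n^\gamma(WE^2T+N/W).\tag{5}$$

Given a query $y$ with substrings $y^{(1)},\ldots,y^{(m)}$, enumerate all profiles $(r_1,\ldots,r_m)\in\{0,\ldots,s\}^m$. For each profile, search the box with

$$B_i=\{\alpha\in\Sigma:\ d(\alpha,y^{(i)})=r_i\},$$

and return the closest code found over all profiles. Every code in such a box is at distance $\sum_ir_i$ from $y$. The answer is therefore exact if the search succeeds on the profile of one fixed nearest neighbor. This happens with probability at least $1-1/n$, which proves Theorem 2. ∎

### 3.2 Run-Time Lower Bounds

We now prove Theorem 1, using the split of variables from [5]. We may take $\varepsilon\le1$ rational and $K$ an integer. Put

$$\gamma=\varepsilon/10,\qquad\delta=\gamma/(4K+8).$$

By SETH and the sparsification lemma [4], there is a constant $c_0$ such that satisfiability of CNF formulas with $v$ variables and at most $c_0v$ clauses has no bounded-error algorithm with run-time $O(2^{(1-\delta)v})$. Take $C$ from Section 3.1 with $c=c_0(2K+4)$.

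Suppose that an index satisfies $TE^2\le\nu n^{-\varepsilon}$ for all large $n$. In particular, $n^{\varepsilon}\le\nu\le n$. Given a formula with $v$ variables and at most $c_0v$ clauses, set

$$n=\lceil2^{v/(2K+4)}\rceil,\qquad W=n^{2\gamma},$$

and let $N$ be the largest power of two not exceeding $\nu n^{-3\gamma}$. By (5), a box query takes time at most

$$n^\gamma\big(\nu n^{-8\gamma}+Nn^{-2\gamma}\big)\le3Nn^{-\gamma}.\tag{6}$$

There are at most $n^{3\gamma}E^2\le n$ copies of the index, and each requires $O(n)$ samples. The structure is thus built in time $O(n^{K+2})=O(2^{v/2})$.

For each assignment to the first $\log N$ variables, store as an item the bit string that records which clauses it satisfies. Its length is at most $c\log n$. An assignment to the remaining variables leaves some clauses unsatisfied, and the strings with a one at each of these clauses form a box. The formula is satisfiable exactly when one of these $2^v/N$ boxes contains a stored item.

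Search all the boxes. A returned item gives a satisfying assignment, and if the formula is satisfiable then an item is returned with probability at least $1-1/n$. By (6), the total time is

$$O(2^{v/2})+2^vn^{-\gamma}\operatorname{poly}(v)=O(2^{(1-\delta)v}).$$

This contradicts the choice of $c_0$ and proves Theorem 1. ∎

For the Corollary, apply Theorem 1 with $\varepsilon/2$. Enlarge $C$ so that $q\le n^{\varepsilon/8}$ and $C\ge2/\sigma$. Every string has probability at most $(1-\sigma)^q\le n^{-2}$ under $\mathcal D$.

In parts 1 and 2, Markov's inequality shows that the conditional failure probability given $g$ is at most $1/5$ for at least half of the queries. In part 1, every $g$ has a radius $r<q$ with $\nu(g,r)\ge n/(2q)$, since the shell at radius $q$ is a single string. In part 2, the shells increase up to radius $q/2$, so $\nu(g,r)\ge\mu/(q+1)$. In both cases the stated query time contradicts Theorem 1. ∎

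### 3.3 Storage Lower Bounds

For longer codes, a non-uniform hypothesis removes the limits on preprocessing and sampling time. *Non-uniform SETH* [8, Conjecture 1.4] states that for every $\delta>0$ there is a $w$ such that no algorithm solves $w$-SAT in time $2^{(1-\delta)v}$ with $2^{(1-\delta)v}$ bits of advice.

**Theorem 3.** *Assume non-uniform SETH. Fix $\sigma$, $K\ge1$, $\varepsilon\in(0,1]$ and $0<\beta\le\varepsilon/20$. Let $\mathcal D$ be any $\sigma$-noisy source with $q=\lceil n^\beta\rceil$. No index with storage $n^K$, whatever its preprocessing time, can for all large $n$ resolve shells of size $\nu$ with error $E$ in time $T\le\nu/(E^2n^\varepsilon)$.*

*Proof.* Keep $\gamma,\delta,n,W,N$ from Section 3.2, and fix a clause width $w$. As in [8], we use items that do not depend on the formula. Divide the first $\log N$ variables into $p$ nearly equal parts, for a constant $p>2w/\beta$. There are $m=\binom pw$ unions of $w$ parts. The item of an assignment lists its restrictions to these unions.

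Each clause on these variables lies within one union, so the satisfying assignments of any $w$-CNF on them are exactly the items in some box. We have $|\Sigma|\le2^wn^{w/p}=O(n^{\beta/2})$, and the box can be written down in time $q\operatorname{poly}(v)$. Since $m$ is constant and $q=O(n^{\gamma/2})$, Proposition 5 applies and the bound (6) holds. The structure occupies $O(n^{K+1})$ words.

There are $2^{O(v^w)}$ such formulas. By a union bound, some choice of $O(v^w)$ structures, with their query coins fixed, answers all the resulting boxes correctly. Supply these structures and coins as advice, which takes at most $2^{v/2}$ bits for large $v$.

Enumerating the assignments to the other variables now solves $w$-SAT in time $2^vn^{-\gamma}\operatorname{poly}(v)\le2^{(1-\delta)v}$. As $\delta$ is independent of $w$, this is a contradiction. ∎

### 3.4 Sharpness

A linear scan gives exact counts in time $O(nq)$, so part 1 of the Corollary has the optimal exponent for exact answers. The lower limit on $q$ is needed, since for $q=O(\log n)$ all answers can be tabulated in polynomial time. On uniform codes, error $O(\sqrt\mu+1)$ needs no search, so $\sqrt\mu$ is the right threshold in part 2.

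For exact counts, the dependence on $\nu$ in Theorem 1 is also optimal over the class of noisy sources. Take a uniform label of $L$ bits, with $1\le L\le\log n$. Repeat each bit $b=\lceil\log^3n\rceil$ times, and add noise $\sigma=1/10$. With high probability, majority decoding recovers all labels. Moreover, by Hoeffding's bound, codes with the label of the query lie at distance $0.18q\pm o(b)$, while all others lie at distance at least $0.18q+0.64b-o(b)$.

For most queries, some radius in the first range has a shell of size at least $\nu=n2^{-L}/(2q)$. A hash table keyed by label counts at that radius by scanning one bucket, in time $\nu\operatorname{polylog}n$.

## 4 The $k$-th Nearest Neighbor

Multi-index hashing finds the radius of a $k$-nearest neighbor search by growing a ball until it has collected $k$ codes [1]. Part 3 of the Corollary says that work of order $k$ is needed, up to a factor $n^\varepsilon$, even if only the radius is wanted.

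To prove it, suppose that such an index has query time $T\le k_0n^{-\varepsilon}$. Binary search on $k$ computes $\min\{\operatorname{cnt}(H,g,r),k_0\}$ in time $O(T\log n)$, and we use this as a counting index. By Markov's inequality, with probability at least $2/5$ over $g$, the conditional failure probability of the original index is at most $1/6$. Fix such a query $g$.

Let $r_0$ be the largest radius with $\mu(g,r_0)\le k_0/40$. It exists because $\mu(g,0)\le1/n$, and it is less than $q$ because $\mu(g,q)=n$. By (1),

$$k_0/40<\mu(g,r_0+1)\le(2q/\sigma)\,\mu(g,r_0).$$

Hence some $r\le r_0$ has $\nu(g,r)\ge\nu$, where $\nu=\sigma k_0/(80q^2)$.

At this radius the count exceeds $k_0$ with probability at most $1/40$. The binary search therefore returns the exact count with probability at least $1-1/6-1/40>4/5$. It thus resolves shells of size $\nu$ with error $1$. For large $n$ its run-time is at most $\nu n^{-\varepsilon/2}$, which contradicts Theorem 1. ∎

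## 5 Conclusion

Under SETH, exact counting in Hamming balls requires essentially a linear scan on every samplable noisy source with $q=\omega(\log n)$ and $q=n^{o(1)}$, even after polynomial preprocessing. In this regime, a model of binary codes that guarantees polynomially sublinear counting at all radii must give up efficient sampling or exclude independent noise of constant rate.

Two questions remain open. The first is the Best Match problem of Minsky and Papert on uniform codes. In our reduction an item affects the answer only when a code that carries it lies near the boundary of the ball. The resulting bound is at most the size of the shell, and so it says nothing about finding a single nearest neighbor. The second is the true cost of approximate counting on uniform codes, which we have placed only between $\mu/(E^2n^{\varepsilon})$ and a linear scan.
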